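# How large margins force deep convolutional networks to lose spatial information on sparse images

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained convolutional networks become less sensitive to deformations and more sensitive to white noise from one layer to the next. Both trends correlate with performance. The existing explanation assumes that training turns each layer into an average pooling. Here we derive pooling and both trends from the margin, for ReLU networks with a global sum readout. *(i)* Consider $d$-dimensional images with a bounded number of active pixels, and any stride-1 network whose average normalized margin is a fixed fraction of its a priori upper bound. Throughout its initial bias-free layers, the sensitivity of layer $k$ to small displacements of well-separated features is of order $1/k$, and its sensitivity to noise is of order $k^{d/2}$. *(ii)* For the one-dimensional scale-detection task with scale $\xi$, depth $\xi\lesssim K\ll\xi^2$ and a sufficient gap between classes, we find the optimal margin up to a factor $1+o(1)$. All near-optimal networks share the same filter magnitudes, which form a hyperbolic cosine and become flat only when $K\gg\xi$. *(iii)* For the strided version of the task, the initial bias-free layers of every minimum-norm solution are exactly average poolings.

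## 1 Introduction

Deep networks are thought to learn high-dimensional tasks by discarding what is irrelevant to the label. For images, this includes the precise positions of features. Petrini et al. (2021) tested this idea by measuring, for the representation $f_k$ at layer $k$,

$$D_k=\frac{\mathbb E\|f_k(\tau x)-f_k(x)\|_2^2}{\mathbb E\|f_k(x_1)-f_k(x_2)\|_2^2},\qquad G_k=\frac{\mathbb E\|f_k(x+\eta)-f_k(x)\|_2^2}{\mathbb E\|f_k(x_1)-f_k(x_2)\|_2^2}.$$

Here $\tau$ is a small deformation, $\eta$ is white noise and $x,x_1,x_2$ are independent images. Better networks turned out to be less sensitive to deformations and, unexpectedly, more sensitive to noise.

Tomasini, Petrini, Cagnetta and Wyart (2022) reproduced these facts on *scale-detection tasks*, where the label depends on the relative position of two active pixels. They trained with weight decay to approach the solution of minimal norm. Guided by the trained weights, they postulated that the first layers act as a single channel with flat positive filters and no bias. Such layers diffuse the input, and a scaling argument gives $D_k\sim1/k$ and $G_k\sim\sqrt k$ in one dimension.

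This leaves the central questions open. Why should a wide nonlinear network choose to pool? Which filter does it choose? Must a good classifier become sensitive to noise? We answer them with the normalized margin as the measure of quality.

### 1.1 Our contributions

- We prove that a large margin on sparse images forces both sensitivity laws, with matching upper and lower bounds, in the initial bias-free layers (Section 2). The labels, dimension, widths and training method are arbitrary. The hypothesis holds for minimum-norm solutions of any fixed nondegenerate dataset, at large enough depth and width.
- We solve the minimum-norm problem asymptotically for one-dimensional scale detection, when $\xi\lesssim K\ll\xi^2$ and the gap is much larger than $K/\xi$ (Section 3.1). The optimal filter is $\cosh(\theta t)$, with $\theta$ determined by $\xi/K$. Thus the flat-filter postulate holds for $K\gg\xi$ and fails for $K\asymp\xi$. For a gap beyond the receptive field, we find the optimal filter in every dimension (Section 3.2).
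- We solve the strided task exactly, at every finite size (Section 3.3).

### 1.2 Related work

Stability to translations and deformations has been proved for architectures with built-in averaging (Mallat, 2012; Wiatowski & Bölcskei, 2018; Bietti & Mairal, 2019). Ruderman et al. (2018) observed that it can also be learned, through smooth filters. The diffusion produced by given filters is studied by Luo et al. (2016) and Frija-Altarac & Toews (2025). These works do not derive the filters from a training objective.

Norm minimization in linear convolutional networks is analyzed by Gunasekar et al. (2018) and Jagadeesan et al. (2022). For ReLU networks, Timor et al. (2023) show that large depth makes most layers nearly rank one. Closest to us, Wen & Jacot (2024) show that the weights of small-norm convolutional networks concentrate on few frequencies. Their filters span the whole image, and low frequencies are favored by a built-in pooling. The bound on the weights in Theorem 2.1 adapts the near-equality argument of these two papers. The sensitivity laws, and the sharp solutions for tasks whose scale grows with depth, require different arguments.

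We use path expansions as in Neyshabur et al. (2015), and Nash's (1958) method for heat kernels. Di Giovanni et al. (2024) bound the interaction of distant inputs in graph networks by sums over walks. Our interaction bound is of that kind, and we show that it is asymptotically attained.

## 2 Large margin implies diffusion

**Networks.** Images are functions on $(\mathbb Z/L\mathbb Z)^d$. Filters live on $T=\{-m,\dots,m\}^d$, with size $F=2m+1\ge3$. A network of depth $K$ computes $f_0=x$ and

$$f_k(u)=\phi\Big(b_k+\sum_{t\in T}W_{k,t}f_{k-1}(u-t)\Big),\qquad \Phi(x)=b+\sum_u a\cdot f_K(u),$$

where $\phi$ is the ReLU and $W_{k,t}$ is an $H_k\times H_{k-1}$ matrix, with $H_0=1$. The first $n$ layers have no bias. The other biases are free. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|f\|_p^p=\sum_u\|f(u)\|^p$, and $|W|$, $W^+$ for the entrywise absolute value and positive part.

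**Margins.** Rescaling the layers, together with the biases, does not affect $D_k$ or $G_k$. We therefore normalize $\|W_k\|=\|a\|=1$. The margin on a training set with labels $y=\pm1$ is

$$\Gamma=\min_{y=+1}\Phi(x)-\max_{y=-1}\Phi(x),$$

and $\Gamma^*$ is its supremum over networks. Training to minimal norm means minimizing $\|a\|^2+\sum_k\|W_k\|^2$ subject to $y\Phi(x)\ge1$. By the AM–GM inequality, every solution has $\Gamma=\Gamma^*$ after normalization.

**Distance to pooling.** Let $w$ be a positive filter of unit norm. The layer $w\otimes e'e^\top$ reads a single direction $e$ in channel space, averages it with weights $w$, and writes the result along $e'$. Define

$$\Delta_n(w)=\min\ \sum_{k\le n}\big\|W_k-w\otimes e_ke_{k-1}^\top\big\|^2+\sum_{k>n}\big\||W_k|-w\otimes e_ke_{k-1}^\top\big\|^2,$$

where the minimum is over unit vectors $e_k$ with nonnegative entries. This is a sum over all layers, with no division by $K$. The flat filter is $w^{\rm flat}\equiv F^{-d/2}$.

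**Sensitivities.** A distribution of images is *$s$-sparse* if it is translation invariant and each image has at most $s$ nonzero pixels, with intensities in $[0,1]$. The noise $\eta$ has independent $N(0,\sigma^2)$ entries.

To deform an image at scale $\ell$, link active pixels at distance less than $\ell$. Each resulting cluster independently stays in place or moves one lattice step, the $2d+1$ options being equally likely. For two pixels at distance at least $\ell$, this is the deformation of Tomasini et al.

We call a network *$C$-diffusive* if, for all $1\le k\le n$, $\sigma>0$ and $\ell\ge C\sqrt{k\log2k}$,

$$\frac1{Ck}\le D_k\le\frac Ck,\qquad \frac{k^{d/2}}C\le\frac{G_k}{\mathbb E\|\eta\|_2^2}\le Ck^{d/2}.$$

Each layer is $F^{d/2}$-Lipschitz for $\|\cdot\|_1$. With balanced labels, the average margin $\mathbb E[y\Phi(x)]$ is therefore at most $sF^{dK/2}$.

**Theorem 2.1.** *For all $d,F,s$ and $\gamma>0$ there is a constant $C$ with the following property. Let $L\ge CK$, and consider an $s$-sparse distribution with balanced labels. Every network with*

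$$\mathbb E[y\Phi(x)]\ge\gamma F^{dK/2}$$

*satisfies $\Delta_n(w^{\rm flat})\le C$ and is $C$-diffusive.*

**Corollary 2.2.** *Take random translates of the training images, with the two classes weighted equally. For large $K$, Theorem 2.1 applies to every network with $\Gamma\ge\Gamma^*/2$, with $\gamma$ independent of $K$, $L$ and the widths, in both of these cases.*

*(a) The training set is any fixed finite set of nonzero, finitely supported images with intensities in $[0,1]$, containing both labels. No image is a multiple of a translate of an image of the other class. The widths exceed a constant depending on this set.*

*(b) Images have two active pixels of intensity 1, at distance at most $\alpha\sqrt K$ in the positive class and at least $\beta\sqrt K$ in the negative class. Here $0<\alpha<\beta$ are fixed and $n<K$.*

In case (a), the deformations reduce to translations once $\ell$ exceeds the diameter of the images.

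**Mechanism.** A bias-free layer amplifies mass by the full factor $F^{d/2}$ only if it is a flat pooling. A large margin thus leaves room for only a bounded number of layers far from pooling. All the others dissipate energy, and Nash's inequality gives the law for $D_k$.

The law for $G_k$ is more delicate, since the exceptional layers could try to remove the noise. Early ones cannot, because noise resembles an image with positive probability. Late ones cannot either, because by then both the image and the rectified noise are locally almost constant. A bias-free layer that passes one must pass the other. The proofs are in Appendix B.

The absence of biases is needed for the noise law. In a pooling network that ends with a threshold, a large positive first bias can be compensated at the threshold without changing the margin. In the limit the noise is never rectified, and $G_k$ does not grow.

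## 3 Minimum-norm solutions of scale-detection tasks

Images now have the form $\delta_i+\delta_j$ with $i\ne j$, and the widths are arbitrary. The proofs are in Appendix C.

### 3.1 Task 1, one dimension

Let $\xi$ be the largest distance in the positive class of the training set. The negative class has distances at least $\xi+g$. Nothing else about the training set matters, and two examples suffice.

The two pixels can interact only if each signal travels at speed $v=\xi/2K\le m$. For $v<m$, define $\theta>0$ and the filter $w^\theta$ by

$$Z(\theta)^2=\sum_{t\in T}\cosh^2(\theta t),\qquad \frac{Z'(\theta)}{Z(\theta)}=v,\qquad w^\theta_t=\frac{\cosh(\theta t)}{Z(\theta)}.$$

The solution is unique, because $\log Z$ is strictly convex and its slope increases from $0$ to $m$. The law $\nu(t)=w_t^\theta e^{\theta t}/Z(\theta)$ has mean $v$. Let $V$ be its variance.

**Theorem 3.1.** *Let $d=1$, fix $F$, and let $K\to\infty$ with*

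$$\limsup v<m,\qquad \xi/\sqrt K\to\infty,\qquad g\xi/K\to\infty,\qquad L>4mK,\qquad n\le K-K^{3/2}/\xi.$$

*Then $\Gamma^*=(1+o(1))\Gamma_0$, where*

$$\Gamma_0=\frac{\coth(\theta/2)}{\sqrt{2\pi KV}}\,Z(\theta)^Ke^{-\theta\xi/2}.$$

*Every sequence of networks with $\Gamma\ge(1-o(1))\Gamma^*$ satisfies $\Delta_n(w^\theta)\to0$. For a constant $C$, if $L\ge CK$, these networks are eventually $C$-diffusive for every translation-invariant distribution of two-pixel images.*

The condition on $n$ allows all but $o(K)$ layers to be bias-free. The filter becomes flat exactly when $v\to0$. For fixed $v$, flat filters lose a factor in margin that is exponential in $K$.

The shape has a simple origin. One signal must move right, which favors the filter $e^{\theta t}$. The other must move left, which favors $e^{-\theta t}$. The cheapest solution sends both through one channel, using the sum of these filters.

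### 3.2 Task 1, higher dimension

Signals must now travel in every direction. Fix $0<v<m$, and let $z$ be the point of smallest norm in the convex hull of the filters

$$\psi_\theta(t)=e^{-v\|\theta\|}\cosh(\theta\cdot t),\qquad\theta\in\mathbb R^d.$$

**Theorem 3.2.** *Let the positive class consist of all pairs with displacement $\|r\|\le2vK$, and let the negative pairs have $\|r\|_\infty>2mK$. Suppose $L>4mK$ and $n<K$. For large $K$,*

$$cK^{-d/2}\|z\|^K\le\Gamma^*\le C\|z\|^K,$$

*and every network with $\Gamma\ge\Gamma^*/2$ has $\Delta_0(z/\|z\|)\le C\log K$. The constants depend only on $d,F,v$. For $3\times3$ filters, $z_t\propto\cosh(\lambda t_1)+\cosh(\lambda t_2)$ for some $\lambda>0$.*

### 3.3 Task 2, stride equal to filter size

Take $T=\{0,\dots,F-1\}^d$ with $F\ge2$, and replace $f_{k-1}(u-t)$ by $f_{k-1}(Fu+t)$. Assume that $F^K$ divides $L$. The image is partitioned into aligned patches of side $F^j<L$, where $n<j\le K$. The training set contains all pairs, labeled $+1$ when both pixels lie in one patch.

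**Theorem 3.3.** *The optimal margin is $\Gamma^*=F^{-dK/2}$. It is attained, and every network attaining it has $\Delta_n(w^{\rm flat})=0$.*

For this task, the postulate of Tomasini et al. therefore holds exactly in the bias-free layers.

### 3.4 Comparing predictions with published experiments

For $F=3$, Theorem 3.1 gives the filter $(\cosh\theta,1,\cosh\theta)$ up to scale, with

$$\cosh2\theta=\frac{2v^2+\sqrt{1+3v^2}}{1-v^2}.$$

Tomasini et al. train 12 layers at scale 11 with gap 4, which we read as a largest positive distance $\xi=9$. The predicted ratio of edge to center weight is then $1.165$, with no fitted parameter. Their Table 1 gives the following ratios for the first nine mean filters.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Edge/center | 1.12 | 1.11 | 1.13 | 1.17 | 1.19 | 1.23 | 1.27 | 1.48 | 1.19 |

All nine filters dip at the center, and the median ratio is $1.19$. By contrast, their first four filters for task 2 are flat to within 3%. These networks are small and do not meet our asymptotic hypotheses, so this is only a consistency check.

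## 4 Conclusion

On sparse images, a large margin forces bias-free layers to diffuse their input. Stability to deformations and sensitivity to noise then appear together, which offers a reason why both correlate with performance. When depth is scarce, norm minimization selects a different pooling, whose filter can be computed from the geometry of the task.

Our theorems describe networks that reach a large margin. They do not show that gradient descent reaches one, and the constant in Theorem 2.1 deteriorates quickly as $\gamma\to0$. Dense images and pooling across channels remain open.

# Appendix

Throughout, $c$ and $C$ are positive constants depending only on the fixed parameters of the statement being proved.

## A Path bounds

Put $U_k=W_k^+$ for $k\le n$ and $U_k=|W_k|$ for $k>n$. Define

$$p_k(t)=\|U_{k,t}\|,\qquad P=|a|^\top U_K*\cdots*U_1,\qquad \Omega(r)=\sum_u\min\{P(u),P(u-r)\}.$$

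For any kernel $h$, write $h[\theta]=\sum_th(t)e^{\theta\cdot t}$. Set

$$\rho(\theta)=P[\theta]\Big/\prod_kp_k[\theta]\le1,\qquad c_\theta(t)=\cosh(\theta\cdot t),\qquad Z(\theta)=\|c_\theta\|.$$

Bound each minimum by the geometric mean, apply Cauchy–Schwarz, and use $\sqrt{p[\theta]p[-\theta]}\le\langle p,c_\theta\rangle$. This gives

$$\Omega(r)\le e^{-\theta\cdot r/2}\sqrt{P[\theta]P[-\theta]}\le e^{-\theta\cdot r/2}\sqrt{\rho(\theta)}\prod_k\langle p_k,c_\theta\rangle.\tag{1}$$

The interaction of two pixels is

$$I(r)=\Phi(\delta_0+\delta_r)-\Phi(\delta_0)-\Phi(\delta_r)+\Phi(0).$$

By translation invariance, the output on a pair with displacement $r$ is $I(r)$ plus a constant. When $L>4mK$ we take the shortest representative of $r$, and wrapping around the torus plays no role.

**Lemma A.1.** *For $x\ge0$ we have $|\Phi(x)-\Phi(0)|\le\|x\|_1P[0]$. If $L>4mK$, then for every $\theta$,*

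$$|I(r)|\le\Omega(r)+F^{d(K-n)/2}Z(\theta)^ne^{-\theta\cdot r/2}.$$

*The last term can be omitted when $n=0$.*

**Proof.** For $x\ge0$, induction gives $0\le f_n(x)\le U_n*\cdots*U_1*x$ entrywise.

Regard $\Psi=a\cdot f_K(u)$ as a function of $f_n$. Let $\mathcal P$ be the linear map obtained from $\Psi$ by deleting biases and ReLUs and taking absolute values of the weights. Every difference quotient of $\phi$ lies in $[0,1]$. Hence $\Psi(X+A)-\Psi(X)$ is a sum over paths, where each term is the product of the weights on the path, an entry of $A$, and a number in $[0,1]$. Taking $X=0$ proves the first claim.

Two numbers in $[0,1]$ differ by at most 1. Compare $X=B$ with $X=0$, then exchange $A$ and $B$. For $A,B\ge0$ we get

$$|\Psi(A+B)-\Psi(A)-\Psi(B)+\Psi(0)|\le\min\{\mathcal PA,\mathcal PB\}.\tag{2}$$

With $A=f_n(\delta_0)$ and $B=f_n(\delta_r)$, the right side sums over $u$ to at most $\Omega(r)$.

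It remains to control $E=f_n(\delta_0+\delta_r)-A-B$, which vanishes if $n=0$. Apply the argument for (2) to each coordinate of $f_n$, as a function of the input. It gives $\|E(u)\|\le\min\{\tilde P(u),\tilde P(u-r)\}$, where $\tilde P$ is the convolution of the $n$ unit filters $t\mapsto\|W_{k,t}\|$. As in (1), $\|E\|_1\le Z(\theta)^ne^{-\theta\cdot r/2}$. The remaining layers amplify this by at most $F^{d(K-n)/2}$. $\square$

**Lemma A.2.** *For bounded $\theta$ and every positive unit filter $w$,*

$$\Delta_n(w)\le-C\log\Big(\rho(\theta)\prod_k\langle p_k,w\rangle\Big).$$

**Proof.** We may assume $P[\theta]>0$. Set $e_0=1$ and define unit vectors $e_k\ge0$ by $\alpha_ke_k=U_k[\theta]e_{k-1}$, with $\alpha_k>0$. Then $\prod_k\alpha_k\ge P[\theta]$.

The numbers $\beta_{k,t}=p_k(t)-e_k^\top U_{k,t}e_{k-1}$ are nonnegative and satisfy

$$\sum_te^{\theta\cdot t}\beta_{k,t}=p_k[\theta]-\alpha_k,\qquad\|U_{k,t}-p_k(t)e_ke_{k-1}^\top\|^2=2p_k(t)\beta_{k,t}.$$

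Therefore $\|U_k-p_k\otimes e_ke_{k-1}^\top\|^2\le C(1-\alpha_k/p_k[\theta])$.

Moreover, $\|p_k-w\|^2\le2(1-\langle p_k,w\rangle)$. For $k\le n$ the same bound holds for $\|W_k-U_k\|^2=1-\|p_k\|^2$. Sum over $k$ and use $1-h\le-\log h$. $\square$

We also use the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976). If a law $\mu$ on $T$ has all atoms at least $c$, then $\mu^{*K}(u)$ differs by $o(K^{-d/2})$ from the Gaussian density with the same mean and covariance. The error is uniform in $u$ and $\mu$.

## B Large margin implies diffusion: proofs

**Proposition B.1.** *Fix $d,F,s,B,c_0$ and $0<\gamma\le1$. Suppose that $\Delta_n(w)\le B$ for a unit filter $w\ge c_0>0$. Rescale the first $n$ layers so that $\sum_t\|W_{k,t}\|=1$. Suppose that, under an $s$-sparse distribution, $\|f_n(x)\|_1\ge\gamma$ with probability at least $\gamma$. Then the network is $C$-diffusive whenever $L\ge CK$.*

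We prove this in B.1–B.3, working with the rescaled layers $k\le n$.

Let $\varepsilon_k^2$ be the $k$-th term of $\Delta_n(w)$. Call layer $k$ *good* if $\varepsilon_k\le\varepsilon_*$, a small constant specified in B.3. At most $N=\lceil B/\varepsilon_*^2\rceil$ layers are bad.

The function $q_k(t)=\|W_{k,t}\|$ is a probability law, and pointwise

$$\|f_k(x)-f_k(x')\|\le q_k*\|f_{k-1}(x)-f_{k-1}(x')\|.\tag{3}$$

So the layers are nonexpansive in $\|\cdot\|_1$ and $\|\cdot\|_2$. Also $\|f_k(x)\|\le Q_k*|x|$, where $Q_k=q_1*\cdots*q_k$.

### B.1 Dissipation

Let $\nabla$ be the discrete spatial gradient. For small $\varepsilon_*$, a good layer has $\langle W_{k,t},W_{k,t'}\rangle\ge c$ for all $t,t'$. Its Fourier symbol then satisfies

$$\|W_k[i\omega]\|^2\le1-\sum_{t,t'}\langle W_{k,t},W_{k,t'}\rangle\big(1-\cos\omega\cdot(t-t')\big)\le1-c\sum_{j=1}^d(1-\cos\omega_j).$$

The ReLU does not increase norms. Thus, for every input and every good layer,

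$$\|f_k\|_2^2\le\|f_{k-1}\|_2^2-c\|\nabla f_{k-1}\|_2^2.\tag{4}$$

Applying (3) to an input and its translates shows that $\|\nabla f_k\|_2$ is nonincreasing in $k$. Summing (4) over the good layers in $(k/2,k]$ yields

$$\|\nabla f_k\|_2^2\le\frac Ck\|f_{\lfloor k/2\rfloor}\|_2^2.\tag{5}$$

For $k\le4N+4$, this bound holds simply because $\nabla$ is a bounded operator.

Nash's inequality states that

$$\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\|f\|_1^{4/d}\tag{6}$$

if $f$ vanishes on half of the torus. Indeed, splitting frequencies at radius $h$ gives $\|f\|_2^2\le(L^{-d}+Ch^d)\|f\|_1^2+Ch^{-2}\|\nabla f\|_2^2$. The term with $L^{-d}$ is at most $\|f\|_2^2/2$, and one optimizes over $h$.

For a sparse image, $f_k(x)$ is supported in $B_k=\operatorname{supp}x+\{-mk,\dots,mk\}^d$. This set has at most $v_k=s(2mk+1)^d\le L^d/2$ sites. By (4) and (6), each good layer increases $\|f_k\|_2^{-4/d}$ by at least $c$. Together with (5), this gives

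$$\|f_k(x)\|_2^2\le Ck^{-d/2},\qquad\|\nabla f_k(x)\|_2^2\le Ck^{-1-d/2}.\tag{7}$$

By Chebyshev's inequality for $Q_k$, all but $C/h^2$ of the mass of $f_k(x)$ lies on $Ch^dk^{d/2}$ sites, for any $h\ge1$. This has two consequences.

- If $\|f_k(x)\|_1\ge c$, both bounds in (7) have matching lower bounds. The first follows from Cauchy–Schwarz, and the second from (6).
- We have $\|\nabla f_k(x)\|_1\le Ch^{d/2}k^{-1/2}+C/h^2$. Hence $\|\nabla f_k(x)\|_1\to0$ uniformly as $k\to\infty$.

By translation invariance, $\mathbb Ef_k(x)$ is a constant field, of squared $\ell^2$ norm at most $s^2/L^d$. For $L\ge CK$, the denominator of the sensitivities is therefore

$$2\,\mathbb E\|f_k(x)\|_2^2-2\|\mathbb Ef_k(x)\|_2^2\asymp k^{-d/2}.\tag{8}$$

### B.2 Sensitivity to deformations

Write $x=\sum_ix^i$ as a sum of clusters, and put $f^i=f_k(x^i)$. At each site, use (3) to compare $x$ with the cluster that maximizes $Q_k*x^i$ there. Hoeffding's inequality then gives

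$$\Big\|f_k(x)-\sum_if^i\Big\|_1\le2\sum_{i\ne j}\sum_u\min\{Q_k*x^i,\,Q_k*x^j\}(u)\le Ce^{-c\ell^2/k}.$$

The same estimate holds for $\tau x$. If the constant in $\ell\ge C\sqrt{k\log2k}$ is large, these errors are an arbitrarily small multiple of $k^{-1/2-d/4}$.

Up to these errors, $f_k(\tau x)-f_k(x)$ equals $\sum_i(\tau_if^i-f^i)$, where the shifts $\tau_i$ are independent. The mean square of this sum is comparable to $\sum_i\|\nabla f^i\|_2^2$. The upper bound is the triangle inequality, and the lower bound follows by adding variances.

With probability at least $\gamma$, some cluster has $\|f^i\|_1\ge\gamma/2s$. By B.1, the numerator of $D_k$ is of order $k^{-1-d/2}$. Dividing by (8) gives $D_k\asymp1/k$.

### B.3 Sensitivity to noise

Decompose $f_k=\zeta_ke_k+h_k$ with $h_k\perp e_k$. At a good layer, write $W_{k,t}=q_k(t)e_ke_{k-1}^\top+E_t$. Then $\|E_t\|\le C\varepsilon_kq_k(t)$. Since $\|W_{k,t}\|=q_k(t)$, we also have $e_k^\top E_te_{k-1}=-\|E_t\|^2/2q_k(t)$.

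Suppose $f_{k-1}\ge0$. The ReLU fixes $(q_k*\zeta_{k-1})e_k$, and it can only increase a component along $e_k\ge0$. Hence

$$\|h_k\|\le C_1\varepsilon_k\,q_k*\|f_{k-1}\|,\qquad\zeta_k\ge q_k*\big[(1-C_1\varepsilon_k^2)\zeta_{k-1}-C_1\varepsilon_k\|h_{k-1}\|\big].$$

Here $C_1\ge1$ depends only on $d,F,c_0$.

Let $M_k,S_k,Y_k$ be the averages of $\|f_k\|,\zeta_k,\|h_k\|$. An average means the sum over sites for an image, and the expectation at one site for the input $\eta$. In both cases $M_k$ is nonincreasing and $S_k\le M_k\le S_k+Y_k$. At good layers, with $k\ge2$ in the case of noise,

$$Y_k\le C_1\varepsilon_kM_{k-1},\qquad S_k\ge(1-C_1\varepsilon_k^2)S_{k-1}-C_1\varepsilon_kY_{k-1}.\tag{9}$$

From now on the averages refer to noise, so $M_k\le\sigma$. We will prove $M_n\ge c\sigma$.

After replacing $\gamma$ by $\gamma/s$, fix a sparse image $x$ with $\|x\|_1=1$ and $\|f_n(x)\|_1\ge\gamma$. Take $\varepsilon_*$ small enough that $C_1\varepsilon_*\le\gamma^2/32$. Call a layer $k\ge2$ *aligned* if it is good and $M_k\ge\gamma M_{k-1}/4$. By (9), an aligned layer satisfies

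$$Y_k\le4C_1\varepsilon_kM_k/\gamma\le\gamma M_k/8,\qquad S_k\ge M_k/2.$$

**Step 1: good layers preserve the noise.** If $k$ is aligned and $k+1$ is good, then (9) gives

$$S_{k+1}\ge\big(1-C_1\varepsilon_{k+1}^2-8C_1^2\varepsilon_k\varepsilon_{k+1}/\gamma\big)S_k.$$

The factor is at least $1/2$, so $M_{k+1}\ge M_k/4$ and layer $k+1$ is aligned. Since $\sum\varepsilon_k^2\le B$, a whole run of good layers that starts at an aligned layer reduces $M$ by at most a constant factor.

**Step 2: late bad layers preserve the noise.** Let $j$ be aligned and $j+1$ bad. Let $k$ be the next good layer, or $n$ if there is none. Then $k-j\le N+1$. We claim that, for a constant $C_2$,

$$j\ge C_2\sigma^2/M_j^2\quad\Longrightarrow\quad M_k\ge\gamma M_j/4.\tag{10}$$

In that case $k$ is aligned if it is good.

Let $\beta$ be the pointwise norm of the response of layers $j+1,\dots,k$ to the constant field $e_j$. Near a site $u$, compare $f_j$ with the constant field $\zeta_j(u)e_j$. By (3) and homogeneity,

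$$\big|\|f_k(u)\|-\beta\zeta_j(u)\big|\le\|h_j(u)\|+\sum_t(q_{j+1}*\cdots*q_k)(t)\,\|f_j(u-t)-f_j(u)\|.$$

For the image $x$, summing over $u$ gives $\gamma\le\beta+C_1\varepsilon_*+C\|\nabla f_j(x)\|_1$. Since $j\ge C_2$, B.1 implies $\beta\ge3\gamma/4$ if $C_2$ is large.

For noise, (5) and stationarity give $\mathbb E\|\nabla f_j(\eta)(u)\|\le C\sigma/\sqrt j$. Hence

$$M_k\ge\tfrac{3\gamma}4(M_j-Y_j)-Y_j-C\sigma/\sqrt j\ge\tfrac\gamma2M_j-C\sigma/\sqrt j,$$

which proves (10).

**Step 3: early layers cannot remove the noise.** We claim that, for $i\le k\le n$,

$$M_iv_k\le\sigma v_i\quad\Longrightarrow\quad M_k\ge\frac\sigma{v_k}\exp(-64v_i^2/\gamma^2).\tag{11}$$

Set $A=8\sigma v_i/\gamma$. Outside $B_i$, the difference $f_i(\eta+Ax)-f_i(Ax)$ equals $f_i(\eta)$. Inside $B_i$, its expected norm at each site is at most $\sigma$. Propagating with (3),

$$\mathbb E\sum_{u\in B_k}\|f_k(\eta+Ax)(u)-f_k(Ax)(u)\|\le M_iv_k+\sigma v_i\le2\sigma v_i.$$

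Let $X(\eta)=\sum_{u\in B_k}\|f_k(\eta)(u)\|$. Since $X(Ax)\ge8\sigma v_i$, Markov's inequality gives $X(\eta+Ax)\ge4\sigma$ with probability at least $1/2$.

The likelihood ratio of $\eta+Ax$ to $\eta$ has second moment at most $e^{A^2/\sigma^2}$. By Cauchy–Schwarz, $X(\eta)\ge4\sigma$ with probability at least $e^{-A^2/\sigma^2}/4$. As $\mathbb EX(\eta)\le v_kM_k$, this proves (11).

Taking $i=k$ bounds $M_k/\sigma$ below by a positive function of $k$.

Next, for each $j\ge1$ there is a number $k=\kappa(j)$, independent of the network, such that $(j,k]$ contains an aligned layer whenever $k\le n$. Otherwise $M_i\le\sigma4^{-(i-j-N)}$ throughout this interval. For large $k$, (11) then applies with $i=j+N+\lceil\log_4v_k\rceil$ and gives

$$4^{-(k-j-N)}\ge\exp\big(-C(j+\log k)^{2d}\big).$$

This fails once $k$ is large.

**Conclusion.** Start at $j=1$. If $\kappa(j)>n$, then $n$ is bounded, and Step 3 gives $M_n\ge c\sigma$. Otherwise Step 3 provides an aligned layer of bounded index, where $M\ge c\sigma$.

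From that layer, apply Steps 1 and 2 alternately. Each is used at most $N+1$ times, so $M$ stays above a constant times $\sigma$. Either we reach layer $n$, or the hypothesis of (10) fails just before a bad layer. In the second case, that bad layer has bounded index, and we restart the argument from it. Each restart uses a new bad layer, so there are at most $N$ restarts. Thus $M_k\ge M_n\ge c\sigma$ for all $k\le n$.

For any sparse image $x$, the difference $f_k(x+\eta)-f_k(x)$ equals $f_k(\eta)$ on at least half of the torus. Together with nonexpansiveness, this gives

$$c\sigma^2L^d\le\mathbb E\|f_k(x+\eta)-f_k(x)\|_2^2\le\sigma^2L^d.$$

Dividing by (8) completes the proof of Proposition B.1. $\square$

### B.4 Proofs of Theorem 2.1 and Corollary 2.2

**Theorem 2.1.** Since the labels are balanced, Lemma A.1 gives

$$\gamma F^{dK/2}\le\mathbb E|\Phi(x)-\Phi(0)|\le sP[0]=sF^{dK/2}\rho(0)\prod_k\langle p_k,w^{\rm flat}\rangle.$$

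Lemma A.2 yields $\Delta_n(w^{\rm flat})\le C\log(s/\gamma)$.

We also have $|\Phi(x)-\Phi(0)|\le F^{d(K-n)/2}\|f_n(x)\|_1$. The rescaling in Proposition B.1 divides each layer by at most $F^{d/2}$. After rescaling, therefore, $\mathbb E\|f_n(x)\|_1\ge\gamma$ and $\|f_n(x)\|_1\le s$. The proposition applies with $\gamma/2s$ in place of $\gamma$. $\square$

**Corollary 2.2.** As $\mathbb E[y\Phi]\ge\Gamma/2$, it suffices to show $\Gamma^*\ge cF^{dK/2}$.

*(a)* A fixed number of bias-free layers can collect at each site the vector $X\ge0$ of pixels in a window whose radius exceeds the diameter of every image. Center each positive image at an active pixel and normalize it to mass 1, obtaining templates $\hat x_i$. A few more bias-free layers compute

$$\sum_i\phi\Big(\|X\|_1-A\big\|X-\|X\|_1\hat x_i\big\|_1\Big).$$

Negative images have finitely many nonzero windows, and none is proportional to a template. For large $A$, this field therefore vanishes on negative images, while it has positive mass on positive ones. Each flat single-channel layer appended to the network multiplies that mass by $F^{d/2}$.

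*(b)* Use flat single-channel layers. By the local limit theorem, the last preactivation before its bias is

$$F^{dK/2}K^{-d/2}\Big[\mathcal G\big(u/\sqrt K\big)+\mathcal G\big((u-r)/\sqrt K\big)+o(1)\Big],$$

where $\mathcal G$ is an isotropic Gaussian density. The sum of the two Gaussians attains its maximum on the segment between their centers, so this maximum strictly decreases with their distance. Place the threshold strictly between its values at distances $\alpha$ and $\beta$. Negative pairs then give output 0, and positive pairs give at least $cF^{dK/2}$. $\square$

## C Scale-detection tasks: proofs

Consider a single-channel network with positive filters whose only bias is $-b\le0$, in the last layer. Its interaction is

$$I(r)=\sum_u\Xi\big(P(u),P(u-r)\big),\qquad\Xi(p,p')=\phi(p+p'-b)-\phi(p-b)-\phi(p'-b).$$

By convexity, $\Xi$ is nonnegative and nondecreasing in each argument. Also $\Xi(p,b)=p$ for $0\le p\le b$.

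### C.1 Proof of Theorem 3.1

Write $w=w^\theta$ and $Z=Z(\theta)$. The parameter $\theta\asymp\xi/K$ is bounded, and both $\theta\sqrt K$ and $\theta g$ tend to infinity. Moreover, $\Gamma_0\asymp Z^Ke^{-\theta\xi/2}/(\theta\sqrt K)$.

Since $Z^2\ge F+2\theta^2$, for $r\ge\xi$ the last term in Lemma A.1 is at most

$$C\Gamma_0\,\theta\sqrt K\,e^{-c\theta^2(K-n)}\le C\Gamma_0\,\theta\sqrt K\,e^{-c\theta\sqrt K}=o(\Gamma_0).$$

For any distance $r'\ge\xi+g$ in the negative class, we obtain

$$\Gamma\le\Omega(\xi)+\Omega(r')+o(\Gamma_0).\tag{12}$$

**A sharp bound on the overlap.** Suppose $\Delta_n(w)=o(K)$. For every layer,

$$\|U_k[\theta+i\omega]\|^2\le p_k[\theta]^2-\sum_{t,t'}e^{\theta(t+t')}\langle U_{k,t},U_{k,t'}\rangle\big(1-\cos\omega(t-t')\big).$$

All these inner products are nonnegative. For all but $o(K)$ layers, they equal $(1+o(1))w_tw_{t'}$. Let $\chi$ be the characteristic function of $\nu$. Multiplying over layers, and also using $|P[\theta+i\omega]|\le P[\theta]$, we get

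$$\frac{|P[\theta+i\omega]|}{\prod_kp_k[\theta]}\le\min\Big\{\rho(\theta),\ e^{-(1-o(1))K(1-|\chi(\omega)|^2)/2}\Big\}.$$

On $[-\pi,\pi]$, the quantity $1-|\chi(\omega)|^2$ equals $V\omega^2+O(\omega^4)$ and is at least $c\omega^2$. Define

$$J(\rho)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\min\{\rho,e^{-h^2/2}\}\,dh.$$

This function is strictly increasing on $[0,1]$, with $J(1)=1$. Fourier inversion and dominated convergence give, for both signs,

$$A_\pm:=\sup_uP(u)e^{\pm\theta u}\le\frac{J(\rho(\pm\theta))+o(1)}{\sqrt{2\pi KV}}\prod_kp_k[\pm\theta].$$

For some real $u_0$,

$$\Omega(r)\le\sum_u\min\{A_+e^{-\theta u},A_-e^{\theta(u-r)}\}=\sqrt{A_+A_-}\,e^{-\theta r/2}\sum_ue^{-\theta|u-u_0|}.$$

The last sum is convex in $u_0$ between integers, so it is at most its value $\coth(\theta/2)$ at an integer. Consequently,

$$\Omega(r)\le\Gamma_0\,e^{-\theta(r-\xi)/2}\Big(\sqrt{J(\rho(\theta))}+o(1)\Big)\prod_k\langle p_k,w\rangle.\tag{13}$$

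**A network attaining the bound.** Take one channel and the filter $w$ in every layer, so that $P=w^{*K}$ is even. Put $b_0=Z^Ke^{-\theta\xi/2}/\sqrt{2\pi KV}$, and choose an integer $R$ with $1/\theta\ll R\ll\sqrt K$. Since $P(u)=Z^Ke^{-\theta u}\nu^{*K}(u)$, the local limit theorem gives

$$P(u)=(1+o(1))\,b_0e^{-\theta(u-\xi/2)}\qquad\text{for }|u-\xi/2|\le R+1.$$

For $0\le u\le\xi/2-R$, use instead the tilt $\lambda(u)\in[0,\theta]$ under which the mean step is $u/K$. It gives

$$P(u)\ge cK^{-1/2}\min_\lambda w[\lambda]^Ke^{-\lambda u}.$$

The logarithm of this minimum has derivative $-\lambda(u)$ in $u$, and $\lambda(u)\ge c\theta$ on $[\xi/4,\xi/2]$. Hence $P(u)\ge cb_0e^{c\theta R}\gg b_0$ in this range.

Let $u_+=\lceil\xi/2\rceil$ and $u_-=u_+-\xi$. If $\xi$ is odd, multiply the filter by $e^{\theta t/\xi}$ and normalize it again. As $\theta/\xi=O(1/K)$ and $w$ is even, this multiplies $P(u)$ by $(1+o(1))e^{\theta u/\xi}$, which equalizes $P(u_+)$ and $P(u_-)$ asymptotically. For either parity, there is thus a threshold $b=(1-o(1))b_0$ such that

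$$P\ge b\ \text{ on }[u_-,u_+],\qquad P(u_\pm\pm j)\ge be^{-\theta j}\ \text{ for }1\le j\le R.$$

For $r\le\xi$, the properties of $\Xi$ imply

$$I(r)\ge b\Big(\xi-r+1+2\sum_{j=1}^{\min(R,r)}e^{-\theta j}\Big)\ge(1-o(1))\Gamma_0.$$

The last step uses $\theta R\to\infty$ when $r\ge R$, and $\xi-R\gg1/\theta$ when $r<R$. For $r\ge\xi+g$, Lemma A.1 and (13) give $|I(r)|=o(\Gamma_0)$. So $\Gamma^*\ge(1-o(1))\Gamma_0$.

**Rigidity.** Take any networks with $\Gamma\ge\Gamma_0/2$. By (1), (12) and Lemma A.2, they have $\Delta_n(w)=O(\log K)$. Hence (13) applies, and

$$\Gamma\le\Gamma_0\Big(\sqrt{J(\rho(\theta))}\prod_k\langle p_k,w\rangle+o(1)\Big).$$

This proves $\Gamma^*=(1+o(1))\Gamma_0$. If $\Gamma/\Gamma^*\to1$, it also forces $\rho(\theta)\to1$ and $\prod_k\langle p_k,w\rangle\to1$. Lemma A.2 gives $\Delta_n(w)\to0$.

Eventually all layers are good. After the rescaling of Proposition B.1, summing (9) for an image gives $\|f_n(x)\|_1\ge(1-C\Delta_n(w))\|x\|_1$. The proposition now gives the sensitivity laws. $\square$

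### C.2 Proof of Theorem 3.2

**Existence of $z$.** The filters $\psi_\theta$ are positive and satisfy $\|\psi_\theta\|\ge e^{(m-v)\|\theta\|}/2$. By Carathéodory's theorem, take a minimizing sequence of convex combinations with $F^d+1$ terms. Along a subsequence, terms with $\theta\to\infty$ have vanishing weight, and discarding them cannot increase the limiting norm. So the minimum is attained at a finite combination $z=\sum_i\mu_i\psi_{\theta_i}$, with $\mu_i>0$. Put $w=z/\|z\|$.

**Lower bound.** Minimality gives $\langle w,\psi_\theta\rangle\ge\|z\|$ for all $\theta$. As $w$ is even, this means $w[\theta]\ge\|z\|e^{v\|\theta\|}$.

For $\|u\|\le vK+\sqrt d$, choose the bounded tilt $\theta$ with mean step $u/K$. The local limit theorem gives

$$w^{*K}(u)\ge cK^{-d/2}w[\theta]^Ke^{-\theta\cdot u}\ge cK^{-d/2}\|z\|^K=:b.$$

Use the filter $w$ and the threshold $b$. For a positive pair, the site nearest to $r/2$ contributes at least $b$ to $I(r)$. Negative pairs have $I(r)=0$ in every network. Thus $\Gamma^*\ge b$.

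**Upper bound and rigidity.** Apply Appendix A with $n=0$. For each $i$, choose a positive displacement $r$ with $\theta_i\cdot r\ge(2vK-\sqrt d)\|\theta_i\|$. Lemma A.1 and (1) give $\Gamma\le C\sqrt{\rho(\theta_i)}\prod_k\langle p_k,\psi_{\theta_i}\rangle$. Take the geometric mean with weights $\mu_i$ and use AM–GM in each layer:

$$\Gamma\le C\|z\|^K\prod_i\rho(\theta_i)^{\mu_i/2}\prod_k\langle p_k,w\rangle.$$

This proves the upper bound. With the lower bound and Lemma A.2 at $\theta_1$, it also gives $\Delta_0(w)\le C\log K$.

**The $3\times3$ filter.** Let $z_\lambda=(\psi_{(\lambda,0)}+\psi_{(0,\lambda)})/2$, and choose $\lambda\ge0$ minimizing its norm. The norm is decreasing at $0$, so $\lambda>0$. It suffices to check that $\langle z_\lambda,\psi_\theta\rangle\ge\|z_\lambda\|^2$ for all $\theta$.

On each half-axis, the left side is convex and stationary at $\|\theta\|=\lambda$, so the inequality holds there. On a circle $\|\theta\|=\text{const}$, the left side is an increasing affine function of

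$$(\cosh\theta^{(1)}+\beta)(\cosh\theta^{(2)}+\beta),\qquad\beta=\frac{1+\cosh\lambda}{4\cosh\lambda}\in(0,1),$$

where $\theta^{(1)},\theta^{(2)}$ are the coordinates of $\theta$. The entire function $h\mapsto\cosh\sqrt h+\beta$ has order $1/2$ and only negative zeros. By Hadamard's factorization, it is log-concave on $h\ge0$. The minimum on each circle is therefore attained on an axis. $\square$

### C.3 Proof of Theorem 3.3

Take flat single-channel filters, with bias $-F^{-dj/2}$ in layer $j$. The output is $F^{-dK/2}$ on positive pairs and 0 on negative pairs.

For the converse, consider any network and any pixel $i$. Let $\pi^+(i)$ and $\pi^-(i)$ be the total absolute weights of the positive and negative paths from layer $n$ to the output, each path being multiplied by its starting entry of $f_n(\delta_i)$.

If $i$ and $i'$ lie in different cells of side $F^n$, then $f_n(\delta_i+\delta_{i'})=f_n(\delta_i)+f_n(\delta_{i'})$. The path expansion of Lemma A.1 gives

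$$-\pi^-(i)\le\Phi(\delta_i+\delta_{i'})-\Phi(\delta_{i'})\le\pi^+(i).$$

Take $i_1,i_2$ in different patches. Since $n<j$, there is a pixel $i'$ in the patch of $i_1$ but outside its cell. Then

$$\Gamma\le\Phi(\delta_{i_1}+\delta_{i'})-\Phi(\delta_{i_2}+\delta_{i'})\le\pi^+(i_1)+\pi^-(i_2).$$

Average over all such ordered pairs, so that each of $i_1,i_2$ is uniform. A uniform pixel reaches the output through a uniform sequence of filter positions in $T^K$. Hence

$$\Gamma\le F^{-dK}\,|a|^\top U_K[0]\cdots U_1[0]=F^{-dK/2}\rho(0)\prod_k\langle p_k,w^{\rm flat}\rangle\le F^{-dK/2}.$$

Lemma A.2 concerns only the weights, so it applies here too. Equality forces $\Delta_n(w^{\rm flat})=0$. $\square$
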